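# Learning to Sell with Side Information: Tight Sample Complexity under Aligned Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller often knows something about each bidder before the bids arrive, such as an income or a predicted click rate. In the signals model of Devanur, Huang and Psomas (2016), a higher signal means a stochastically higher value, and the seller must learn a near-optimal auction from past signal–value pairs. However, the number of pairs required has remained open: with $n$ bidders, the known upper bounds are quadratic in $n$ and the known lower bounds are linear. In this paper, we determine this number up to universal constants. For regular distributions with tail parameter $q$, it is
$$\Theta\Big(\frac{n}{q\varepsilon^3}+\frac{n\log n}{\varepsilon^4}\Big).$$
For values in $[0,1]$ and additive error $\varepsilon$, it is $\Theta(n\log(2n)/\varepsilon^3)$. For bounded values, we also solve the problem for every finite partially ordered set of signals. The upper bounds adapt an idea from AI-assisted decision making: under monotonicity, it suffices to learn a small table of thresholds, and a Dvoretzky–Kiefer–Wolfowitz-type inequality controls all such tables at once. Since one past auction supplies $n$ pairs, logarithmically many past auctions are necessary and sufficient at any fixed small accuracy.

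## 1 Introduction

A revenue-optimal auction treats each bidder according to her value distribution (Myerson, 1981). In practice these distributions must be learned. When each bidder has an identity and her own history of bids, the amount of data needed is known up to logarithmic factors (Cole and Roughgarden, 2014; Guo et al., 2019).

In many markets, the bidders are new and the seller sees only a score for each of them. Devanur et al. (2016) modelled this by drawing signal–value pairs independently from an unknown distribution in which higher signals have stochastically higher values. They proved the first bounds on the sample complexity, and Guo et al. (2019) sharpened them.

These results leave open how the sample complexity grows with the number $n$ of bidders. The existing learners estimate each bidder's distribution from a block of samples whose signals lie just below hers. A block must contain on the order of $n$ samples, yet cover less than a $1/n$ fraction of the signals. To the best of our knowledge, all known upper bounds are therefore quadratic in $n$, while the known lower bounds are linear. Here we close this gap.

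**Our contributions.** We prove the following bounds, which match up to universal constants for all sufficiently small $\varepsilon$.

| Values | Guarantee | Samples, for signals in $[0,1]$ |
|---|---|---|
| regular, tail parameter $q\le\varepsilon/20$ | $(1-2\varepsilon)\,\mathrm{OPT}$ | $\Theta\big(n/(q\varepsilon^3)+n\log n/\varepsilon^4\big)$ |
| in $[0,1]$ | $\mathrm{OPT}-\varepsilon$ | $\Theta\big(n\log(2n)/\varepsilon^3\big)$ |
| in $[1,H]$, with $n,H\ge2$ | $(1-\varepsilon)\,\mathrm{OPT}$ | $\Theta\big(nH\log(nH)/\varepsilon^3\big)$ |

The correct growth is thus $n\log n$. For bounded values, we also allow partially ordered signals, such as vectors of scores. The sample complexity is then determined by the largest union of a prescribed number of antichains.

Our approach comes from Corvelo Benz et al. (2026), who study a human deciding with the help of an AI confidence score. They observe that when outcomes are monotone in the score, a good policy is a table with one threshold per level of human confidence. A Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for such tables then shows that the empirically best table performs well, however many values the score takes.

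We carry this idea to auctions in three steps. We describe an auction by one table of thresholds for each opportunity cost. We use monotonicity to shorten the tables to logarithmic length. Finally, we prove a DKW inequality for tables with *relative* error. The last step matters because a bidder wins with probability at most $1/n$, so an absolute error bound would again cost $n^2$ samples.

**Further related work.** Running Myerson's auction on an empirical distribution is standard (Cole and Roughgarden, 2014; Gonczarowski and Nisan, 2017). Roughgarden and Schrijvers (2016) analyse it with the DKW inequality for identically distributed bidders without signals. Excluding prices that are rarely accepted in the sample is due to Dhangwatnotai et al. (2015). Our Theorem 2 is an approximate form of the strong revenue monotonicity of Devanur et al. (2016), and we use it through a dominated distribution, as Guo et al. (2019) do.

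Our geometric grouping of signals follows the histogram of Birgé (1987) for monotone densities. Our lower bounds apply the method of Assouad (1983) to pairs of nearly indistinguishable value distributions, in the style of Huang et al. (2018) and Guo et al. (2019).

## 2 Learning to Sell with Side Information

This section describes the signals model and then gives lower bounds that apply to every learner. Logarithms are natural, and all proofs are in Appendix A.

### 2.1 Single-Item Auctions with Signals

Let $(\mathcal S,\preceq)$ be a partially ordered set of at least two signals. We assume that it is finite or a disjoint union of finitely many copies of $[0,1]$. The model of Devanur et al. (2016) has $\mathcal S=[0,1]$.

Each of $n$ bidders independently draws a pair $(\sigma,v)\in\mathcal S\times[0,\infty)$ from an unknown distribution $D$. The *demand* at signal $\sigma$ is $F_\sigma(p)=P(v\ge p\mid\sigma)$. We always assume that $D$ is *aligned*:
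$$\sigma\preceq\sigma'\quad\Longrightarrow\quad F_\sigma(p)\le F_{\sigma'}(p)\ \text{ for all }p.$$

The seller has one item. She sees all signals and runs an auction that is dominant-strategy truthful and individually rational with respect to the values. Let $\mathrm{OPT}$ be the largest expected revenue of such an auction. We assume that $\mathrm{OPT}<\infty$ and that $pF_\sigma(p)\to0$ as $p\to\infty$.

For a demand $F$, let $v(u)=\sup\{p:F(p)\ge u\}$. The *revenue curve* is $R(u)=u\,v(u)$ for $u\in(0,1]$, with $R(0)=0$. The demand is *regular* if $R$ is concave. A bidder's value can be written as $v(u)$ with $u$ uniform. Her (ironed) *virtual value* $\varphi$ is the slope at $u$ of the least concave majorant of $R$.

We use the following standard facts (Myerson, 1981; Bulow and Roberts, 1989).

- **(M1)** Fix everything except one bidder's value. In any auction as above, her expected payment is at most $\mathbb E[\varphi x]$, where $x$ is her probability of winning.
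- **(M2)** Given the signals, the optimal revenue is $\mathbb E\max(0,\varphi_1,\dots,\varphi_n)$.
- **(M3)** We have $\varphi\le v$. For every cost $c\ge0$, the best *profit* from a posted price is
$$\Psi_F(c):=\sup_{p\ge c}\,(p-c)F(p)=\max_u\,[R(u)-cu]=\mathbb E(\varphi-c)_+ .$$

A learner receives $m$ independent pairs from $D$ and outputs an auction. We write $\mathrm{Rev}$ for the expected revenue of that auction, and $\mathbb E[\mathrm{Rev}]$ for its average over the sample. We consider three tasks.

1. **Values in $[0,1]$.** The goal is $\mathbb E[\mathrm{Rev}]\ge\mathrm{OPT}-\varepsilon$. For this task we set $H=1$.
2. **Values in $[1,H]$.** The goal is $\mathbb E[\mathrm{Rev}]\ge(1-\varepsilon)\mathrm{OPT}$.
3. **Regular values.** Here $\mathcal S=[0,1]$, every $F_\sigma$ is regular, and the tail condition below holds. The goal is $\mathbb E[\mathrm{Rev}]\ge(1-2\varepsilon)\mathrm{OPT}$.

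As Devanur et al. (2016) observed, unbounded values require a tail condition, since otherwise all revenue may come from signals that never appear in the sample. We use the following form, with parameter $q\in(0,1]$.

> *The profiles in which some bidder's signal lies in the top $q/n$ fraction of signals contribute at most $\varepsilon\,\mathrm{OPT}$ to $\mathrm{OPT}$.*

These profiles have probability at most $q$. Throughout, ties between equal signals are broken by independent uniform random numbers.

### 2.2 Complexity of Learning to Sell with Side Information

Let $d_K$ be the largest size of a union of $K$ antichains of $\mathcal S$. For finite $\mathcal S$, the theorem of Greene and Kleitman (1976) states that
$$d_K=\min\ \sum_{C}\min(|C|,K),\tag{1}$$
where the minimum is over partitions of $\mathcal S$ into chains $C$. For a disjoint union of $L$ copies of $[0,1]$, both sides equal $LK$. From now on,
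$$K=\lceil\log(2nH)/\varepsilon\rceil .$$

**Theorem 1.** *Let $\varepsilon\le10^{-5}$.*

*(a) Every learner for Task 1 needs $\Omega(nH\,d_K/\varepsilon^2)$ samples. The same holds for Task 2 if $n,H\ge2$.*

*(b) If $q\le\varepsilon/20$, every learner for Task 3 needs $\Omega\big(n/(q\varepsilon^3)+n\log n/\varepsilon^4\big)$ samples.*

The logarithm arises because a rare signal whose bidders often have high values can matter as much as a common signal whose bidders rarely do. Between these extremes, alignment leaves room for about $\log(n)/\varepsilon$ signals whose best prices must be learned separately. The next section shows that this is the worst case.

## 3 Learning to Sell with Threshold Policies

We first build an auction from threshold policies and bound its revenue in terms of their profits. We then use alignment to keep the policies small, which gives a learner that matches Theorem 1.

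### 3.1 From Threshold Policies to Auctions

Suppose that the signals are partitioned into finitely many *cells*. A *threshold policy* assigns one price to each cell. Let
$$G_j(p)=P(\sigma\in\text{cell } j,\ v\ge p),$$
and let $\hat G_j(p)$ be the corresponding fraction of a sample.

Given a *guard* $g\ge0$, the *menu* of cell $j$ consists of the positive values $p$ sampled in that cell that satisfy $\hat G_j(p)\ge g$. It also contains the price $\infty$, whose demand and profit are zero. For a cost $c\ge0$, define
$$\hat\Psi_j(c)=\max_{p\text{ in the menu}}(p-c)\,\hat G_j(p),$$
and let $\ell_c(j)$ be the largest maximizer. Thus $\ell_c$ is the empirically best threshold policy at cost $c$.

The *score* of a bidder in cell $j$ who bids $v$ is
$$s=\inf\{c\ge0:\ v<\ell_c(j)\}.$$
The *threshold auction* gives the item to the bidder with the highest score, provided that this score is positive, and breaks ties by index. The winner pays the smallest bid with which she would have won. Scores are nondecreasing in the bid, so the auction is truthful and individually rational.

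For a random variable $X\ge0$, let $W(X)$ be the expected maximum of $n$ independent copies of $X$. By (M2), $\mathrm{OPT}=W(\varphi_+)$, where $\varphi$ is the virtual value of a bidder drawn from $D$. The next theorem turns a bound on the profit from one buyer into a bound on the revenue from $n$ bidders.

**Theorem 2.** *Fix the sample, and let $\bar p\ge0$ bound the finite menu prices. Let $a_j,z_j\ge0$ satisfy $a_j\hat G_j(p)\le G_j(p)+z_j$ for every cell $j$ and every price $p$ in its menu. Suppose that an integrable $X\ge0$ and numbers $\alpha\ge0$, $\beta\in[0,1]$ satisfy*
$$\sum_ja_j\hat\Psi_j(c)\ \ge\ \mathbb E(X-c)_+-\alpha-\beta c\qquad\text{for all }c\ge0 .$$
*Then the threshold auction has*
$$\mathrm{Rev}\ \ge\ (1-n\beta)\,W(X)-n\alpha-2n\bar p\sum_jz_j .$$

### 3.2 An Efficient Algorithm for Learning to Sell under Alignment

It remains to choose the cells. By alignment, every bidder in an interval of a chain is at least as profitable as a bidder at the lower end of that interval. We can therefore pool signals into intervals, which we make narrow at the top of the chain and geometrically wider further down.

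---

**Algorithm 1: Learning a threshold auction**

**Input:** two independent samples of size $m$, and parameters $\theta\in(0,1/10]$, $\rho\ge1$, $g\ge0$.

1. Take a chain partition attaining (1). Call a chain *long* if it has more than $K$ elements. Make each signal in the other chains a cell by itself.
2. Set $k_0=0$ and $k_j=k_{j-1}+\lceil\theta k_{j-1}+\rho\rceil$.
3. In each long chain, sort the signals of the first sample from highest to lowest. Cut the chain into cells just below the signals in positions $k_1,k_2,\dots$
4. Compute the policies $\ell_c$ from the second sample, with guard $g$.
5. Output the threshold auction.

---

The first guarantee covers bounded values and every signal set.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, Algorithm 1 with suitable parameters solves Tasks 1 and 2 using $O(nH\,d_K/\varepsilon^2)$ samples.*

The proof has two parts. Pooling produces $O(d_K)$ cells and loses little profit at any cost. Then a relative DKW inequality (Theorem 5 in Appendix A.5) shows that the sale probability of every threshold policy is estimated within a factor $1\pm\theta$, plus an additive error of mean $O(d_K/(\theta m))$.

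For example, suppose that a signal consists of one of $L$ unordered categories and one of $B$ ordered scores. Task 1 then needs
$$\Theta\Big(\frac{nL}{\varepsilon^2}\,\min\Big\{B,\ \frac{\log(2n)}{\varepsilon}\Big\}\Big)$$
samples. Without the order, it would need $\Theta(nLB/\varepsilon^2)$.

For regular distributions, prices are unbounded and an additive error in the sale probability can be very costly. A positive guard turns it into a multiplicative error.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ and $q\in(0,1]$, Algorithm 1 with suitable parameters solves Task 3 using $O\big(n/(q\varepsilon^3)+n\log n/\varepsilon^4\big)$ samples.*

A cell contains a mixture of regular distributions, which need not be regular. The proof therefore uses regularity only at the lower end of each cell.

**Remark.** The function $\hat\Psi_j$ is the upper envelope of one line per menu price. Given the chain partition, all the policies $\ell_c$ can be computed by sorting the samples and finding one envelope per cell.

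## 4 Discussion and Limitations

We note where the results stop.

**Tail condition.** Theorem 4 also holds under the stronger assumption that *every* set of signal profiles of probability at most $q$ contributes at most $\varepsilon\,\mathrm{OPT}$. We prove the matching lower bound only for the condition stated in Section 2.1.

**Distributions and feasibility constraints.** Theorem 4 applies to distributions with a monotone hazard rate, but we do not claim that it is tight for that smaller class. We also treat only one item. Strong revenue monotonicity can fail for general feasibility constraints (Chen et al., 2022), so these would need a replacement for Theorem 2.

**Form of the guarantees.** The guarantees hold in expectation over the sample, and they assume that past values are fully observed and that bidders cannot alter their signals. We have not optimized the constants or evaluated the algorithm empirically.

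## 5 Conclusions

We have determined the sample complexity of single-item auctions with aligned side information, up to universal constants, for regular and for bounded values. With real-valued signals it grows as $n\log n$ in the number of bidders. An optimal learner pools signals geometrically and ranks bidders using the empirically best threshold policies.

## A Proofs

### A.1 Proof of Theorem 1

We first reduce the loss of an auction to losses in single-buyer problems. We then apply the reduction to three families of distributions.

**Lemma 1.** *Let $A$ be a set of $d$ signals, and let $D_\tau$, $\tau\in\{+,-\}^A$, be distributions with a common signal marginal $\lambda$. Under $D_\tau$, each $\sigma\in A$ has demand $F_\sigma^{\tau_\sigma}$, and the other signals in the support have demands that do not depend on $\tau$. Suppose that the following hold for some cost $c_0\ge0$ and some $\Delta,\eta,\kappa>0$.*

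1. *For every $\sigma\in A$, with $\bar F_\sigma=(F_\sigma^++F_\sigma^-)/2$,*
$$\lambda_\sigma\big[\Psi_{F_\sigma^+}(c_0)+\Psi_{F_\sigma^-}(c_0)-2\Psi_{\bar F_\sigma}(c_0)\big]\ge\Delta .$$
2. *There is an event $E$ about the signals and values of $n-1$ bidders that has probability at least $\eta$ under every $D_\tau$. On $E$, the maximum of zero and their virtual values equals $c_0$ under every $D_\tau$.*
3. *$\mathrm{KL}(D_\tau\|D_{\tau'})\le\kappa$ whenever $\tau$ and $\tau'$ differ in one coordinate.*

*If $(m+n)\kappa\le\eta^2/2$, then every learner with $m$ samples has $\mathrm{OPT}-\mathbb E[\mathrm{Rev}]\ge nd\Delta\eta/4$ under some $D_\tau$.*

*Proof.* Let $x_i$ and $\mathrm{pay}_i$ be the allocation and payment of bidder $i$. Let $E_i$ be the event $E$ for the other bidders, and let $\Phi=\max(0,\varphi_1,\dots,\varphi_n)$. We claim that
$$\Phi-\sum_i\varphi_ix_i\ \ge\ \sum_i\mathbb 1_{E_i}\big[(\varphi_i-c_0)_+-(\varphi_i-c_0)x_i\big].\tag{2}$$
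There are three cases.

- If no $E_i$ holds, the right side is zero and the left side is nonnegative.
- If $\Phi=c_0$, the right side is at most $\sum_i(c_0-\varphi_i)x_i$. This is at most the left side, since $\sum_ix_i\le1$.
- If $E_i$ holds and $\Phi>c_0$, then $\varphi_i=\Phi$ and no other $E_k$ holds. The left side is at least $\varphi_i(1-x_i)-c_0(1-x_i)$, which equals the right side.

By (M2),
$$\mathrm{OPT}-\mathbb E[\mathrm{Rev}]=\mathbb E\Big[\Phi-\sum_i\varphi_ix_i\Big]+\sum_i\mathbb E[\varphi_ix_i-\mathrm{pay}_i].$$
By (M1), restricting the $i$-th term of the last sum to $E_i$ can only decrease it. Together with (2), this gives
$$\mathrm{OPT}-\mathbb E[\mathrm{Rev}]\ \ge\ \sum_i\mathbb E\Big[\mathbb 1_{E_i}\big((\varphi_i-c_0)_+-(\mathrm{pay}_i-c_0x_i)\big)\Big].\tag{3}$$

Fix $i$. Let $\omega$ consist of the sample, the learner's randomness and the other bidders' pairs. Given $\omega$ and $\sigma_i=\sigma$, bidder $i$ faces a fixed truthful mechanism. The inner expression in (3) has conditional expectation equal to the best profit at cost $c_0$ minus the profit of this mechanism. This is nonnegative by (M1) and (M3). For $\sigma\in A$, call it $\mathrm{reg}^\pm_\sigma(\omega)$, according to the sign $\tau_\sigma$.

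The mechanism's profits under $F_\sigma^+$ and $F_\sigma^-$ sum to twice its profit under $\bar F_\sigma$, and hence to at most $2\Psi_{\bar F_\sigma}(c_0)$. Condition 1 therefore gives
$$\lambda_\sigma\big(\mathrm{reg}^+_\sigma(\omega)+\mathrm{reg}^-_\sigma(\omega)\big)\ge\Delta .$$

Let $\tau,\tau'$ differ only at $\sigma$, with $\tau_\sigma=+$. By Pinsker's inequality, the two laws of $\omega$ have total variation distance at most $\sqrt{(m+n)\kappa/2}\le\eta/2$. Hence
$$\lambda_\sigma\big(\mathbb E_\tau[\mathbb 1_{E_i}\mathrm{reg}^+_\sigma]+\mathbb E_{\tau'}[\mathbb 1_{E_i}\mathrm{reg}^-_\sigma]\big)\ \ge\ \Delta\eta/2 .$$
When (3) is averaged over a uniform $\tau$, each of the $nd$ pairs $(i,\sigma)$ thus contributes at least $\Delta\eta/4$. ∎

Below we specify demands only on a finite support. To extend them to $\mathcal S$, give each other signal the pointwise maximum of the demands of the supported signals below it. If there are none, give it the lowest allowed value. This preserves alignment, and on $[0,1]$ it also preserves regularity.

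In each application, the bound that Lemma 1 requires on $m+n$ exceeds $2n$. It therefore gives a lower bound of the same order on $m$.

**Bounded values.** Let $(c_0,h)=(0,1/2)$ for Task 1 and $(c_0,h)=(1,(H-1)/2)$ for Task 2. In both cases $H/4\le h\le H/2$. Set
$$\delta=600\varepsilon,\qquad K'=\lceil\log(2nH)/(3\delta)\rceil .$$
Then $2\le K'\le K$. Keeping the $K'$ largest of $K$ disjoint antichains shows that $d_{K'}\ge(K'/K)d_K=\Omega(d_K)$. Also $d_{K'}\ge2$.

Take a union of $K'$ antichains of size $d_{K'}$. Remove one of its minimal elements, which we call the *filler*, and call the remainder $A$. Then $d=|A|=\Omega(d_K)$.

For $\sigma\in A$, let $l(\sigma)\in\{0,\dots,K'-1\}$ be one less than the size of the longest chain in $A$ with top element $\sigma$. Set
$$t_\sigma=\frac{e^{3\delta l(\sigma)}}{2nH}\le1,\qquad\mu=\frac1{4nHd},\qquad\lambda_\sigma=\frac\mu{t_\sigma}.$$
These probabilities sum to at most $1/2$. The filler receives the remaining probability and always has value $c_0$.

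A signal $\sigma\in A$ has values in $\{c_0,c_0+h,c_0+2h\}$, with
$$F^\pm_\sigma(c_0+h)=t_\sigma,\qquad F^\pm_\sigma(c_0+2h)=t_\sigma(1\pm\delta)/2 .$$
Every $D_\tau$ is aligned, because $l$ is strictly increasing along the order and $e^{3\delta}(1-\delta)\ge1+\delta$.

We check the three conditions of Lemma 1.

1. At cost $c_0$, the best profits under $F_\sigma^+$, $F_\sigma^-$ and $\bar F_\sigma$ are $ht_\sigma(1+\delta)$, $ht_\sigma$ and $ht_\sigma$. So $\Delta=\mu h\delta$.
2. For $n\ge2$, let $E$ be the event that all $n-1$ bidders have value $c_0$ and at least one is a filler. A value exceeds $c_0$ with probability $d\mu\le1/(4n)$, so we may take $\eta=1/4$. On $E$, all virtual values are at most $c_0$, and a filler's equals $c_0$. For $n=1$ we have $c_0=0$, and we take the sure event.
3. Neighbouring distributions have divergence $\mu\delta\log\frac{1+\delta}{1-\delta}\le3\mu\delta^2=:\kappa$.

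If $m+n\le nHd/(24\delta^2)$, Lemma 1 gives a loss of at least $h\delta/(64H)\ge\delta/256>2\varepsilon$. Moreover, $\mathrm{OPT}\le c_0+2hnd\mu\le5/4$. The learner therefore fails its task, which proves (a).

**A pair of regular demands.** Let $h=1/(250\varepsilon)\ge400$. For $0<t\le e$, define two demands that vanish above $2h$. For $0<p\le2h$, set
$$F_t^-(p)=\min(1,t/p),\qquad F_t^+(p)=\begin{cases}\min(1,t/p),&p\le h,\\[2pt] t(1-2/h)/(p-2),&h<p\le2h.\end{cases}$$
Their revenue curves are
$$\min(2hu,\ t)\qquad\text{and}\qquad\min\big(2hu,\ t(1-2/h)+2u,\ t\big),$$
so both are regular. They have three further properties.

- *Order.* We have $F_t^+\le F_t^-\le F_{t'}^+$ whenever $t'\ge e^{3/h}t$, because $e^{3/h}(1-2/h)\ge1$.
- *Separation.* At cost $1$, the best profits under $F_t^-$ and $F_t^+$ are $t(1-\frac1{2h})$ and $t(1-\frac1h)$. At a common price $p\le h$, the two profits sum to at most $2t(1-1/h)$. At a common price $p\in(h,2h]$, they sum to
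$$2t(1-1/h)+F_t^+(p)-F_t^-(p)\ \le\ 2t(1-1/h).$$
Thus the bracket in condition 1, evaluated at cost $1$, is at least $t/(2h)$.
- *Closeness.* The two laws agree below $h$ and give probability $t/h$ to $[h,2h]$. Their likelihood ratio is $(1-2/h)p^2/(p-2)^2$ on $(h,2h)$ and $(h-2)/(h-1)$ at $2h$. The ratio and its inverse are within $3/h$ of one. Bounding KL by $\chi^2$ shows that both divergences are at most $9t/h^3$.

Consequently, if each signal in $A$ has a parameter $t$ and probability $\mu/t$, we may take
$$\Delta=\mu/(2h),\qquad\kappa=9\mu/h^3 .$$

We will also use a bound for the tail condition. Suppose that $\Psi_{F_\sigma}(0)\le r_{\max}$ for all signals. By (M2) and a union bound over bidders, the profiles with a signal in the top $q/n$ fraction contribute at most
$$q\,(r_{\max}+\mathrm{OPT}).\tag{4}$$

**The term $n/(q\varepsilon^3)$.** Set
$$\gamma=10q/\varepsilon\le1/2,\qquad d=\lceil h/3\rceil,\qquad\mu=\gamma/(nd).$$
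Use $d$ increasing signals with parameters $t_l=e^{3l/h}\in[1,e)$ and probabilities $\mu/t_l$, for $0\le l<d$. Their values are drawn from $F_{t_l}^\pm$ and then reduced by $1$.

The reduced values are nonnegative, and their revenue curves remain concave. Cost $1$ before the reduction corresponds to cost $c_0=0$ after it. A filler below these signals has value $0$ and receives the remaining probability.

Let $E$ be the event that all $n-1$ bidders are fillers. Its probability is at least $1-\gamma$, so we take $\eta=1/2$.

Summing the single-buyer revenues gives $\mathrm{OPT}\le\gamma$. Selling only when exactly one bidder is not a filler gives $\mathrm{OPT}\ge\gamma(1-1/h)(1-\gamma)\ge0.49\gamma$. Expression (4) is at most $q(e+1/2)\le0.33\,\varepsilon\gamma$, so the tail condition holds.

By Lemma 1, the loss is at least $\gamma/(16h)>2\varepsilon\,\mathrm{OPT}$ whenever $m+n\le ndh^3/(72\gamma)$. This bound has order $n/(q\varepsilon^3)$.

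**The term $n\log n/\varepsilon^4$.** Let $n\ge2$, and set
$$d=\lceil(h/3)\log n\rceil,\qquad\mu=1/(2nd).$$
Use $d$ increasing signals with demands $F_{t_l}^\pm$, where $t_l=e^{3l/h}/n\le1$ for $0\le l<d$. Their probabilities $\mu/t_l$ sum to at most $1/2$.

Above them, place an *anchor* signal of probability $1/(2n)$. Its demand is $1$ for $p\le2$, is $1/(p-1)$ on $[2,2h]$, and vanishes above $2h$. This demand dominates the others, and its revenue curve $\min(2hu,1+u)$ is concave. A filler at the bottom has value $0$ and receives the remaining probability.

Let $E$ be the event that the $n-1$ bidders include an anchor and all have values below $h$. On $E$, anchors have virtual value $1$ and the others have virtual value $0$, so $c_0=1$. A value is at least $h$ with probability at most $2/(nh)$. Hence
$$P(E)\ge1-e^{-1/4}-2/h\ge1/5=:\eta .$$

Summing the single-buyer revenues gives $\mathrm{OPT}\le3/2$. Selling to an anchor at price $2$ gives $\mathrm{OPT}\ge2(1-e^{-1/2})\ge3/4$. Expression (4) is at most $3.5q\le\varepsilon\,\mathrm{OPT}$, so the tail condition holds.

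By Lemma 1, the loss is at least $1/(80h)>3\varepsilon\ge2\varepsilon\,\mathrm{OPT}$ whenever $m+n\le ndh^3/225$. This bound has order $n\log n/\varepsilon^4$. The two regular families together prove (b). ∎

### A.2 Proof of Theorem 2

We begin with two ways of comparing expected maxima.

**Lemma 2.** *Let $X,Y\ge0$ be integrable.*

*(a) Let $\alpha\ge0$ and $\beta\in[0,1]$. If $\mathbb E(Y-c)_+\ge\mathbb E(X-c)_+-\alpha-\beta c$ for all $c\ge0$, then $W(Y)\ge(1-n\beta)W(X)-n\alpha$.*

*(b) Suppose that $X$ comes with a random label $j$. Let $X'$ equal $X$ with probability $b_j$ and zero otherwise, using an independent coin. Then $W(X')\ge\sum_jb_jW_j$, where the numbers $W_j\ge0$ sum to $W(X)$ and do not depend on the $b_j$.*

*Proof.* (a) Let $w_i$ be the expected maximum of $i$ copies of $Y$ and $n-i$ copies of $X$, all independent. Let $M$ be the maximum of zero and the $n-1$ variables common to $w_{i-1}$ and $w_i$. Since $\max(X,M)=M+(X-M)_+$ and $\mathbb EM\le w_{i-1}$,
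$$w_i\ \ge\ w_{i-1}-\alpha-\beta\,\mathbb EM\ \ge\ (1-\beta)w_{i-1}-\alpha .$$
Iterate this inequality and use $(1-\beta)^n\ge1-n\beta$.

(b) Let $W_j$ be the contribution to $W(X)$ of the event that the first maximizing copy has label $j$. That copy survives with probability $b_j$. ∎

We call the operation in (b) *thinning*, and now turn to Theorem 2.

**The threshold policies.** The function $\hat\Psi_j$ is a maximum of finitely many lines whose slopes $-\hat G_j(p)$ increase strictly with $p$. Hence $c\mapsto\ell_c(j)$ is a nondecreasing, right-continuous step function, equal to $\infty$ for $c\ge\bar p$, and
$$\hat\Psi_j(c)=\int_c^\infty\hat G_j(\ell_t(j))\,dt.\tag{5}$$
A bidder in cell $j$ has score $s>c$ exactly when $v\ge\ell_c(j)$. For $c>0$, she has $s\ge c$ exactly when $v\ge\ell_{c-}(j)$. By continuity, the left limit $\ell_{c-}(j)$ also maximizes the empirical profit at cost $c$.

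**A dominated score.** Define $Y\ge0$ by
$$P(Y>t)=\sum_j\big(a_j\hat G_j(\ell_t(j))-z_j\big)_+,\qquad t\ge0 .$$
The right side is nonincreasing, right-continuous and at most $\sum_jG_j(\ell_t(j))=P(s>t)$. So $Y$ is well defined. We can also couple each bidder's score $s_i$ with a copy $Y_i\le s_i$, independently across bidders.

Write $\zeta=\bar p\sum_jz_j$. Integrating and using (5),
$$\sum_ja_j\hat\Psi_j(c)-\zeta\ \le\ \mathbb E(Y-c)_+\ \le\ \sum_ja_j\hat\Psi_j(c).\tag{6}$$

**The revenue.** Let $M_i$ be the maximum of zero and the other bidders' scores. Given the other bidders, bidder $i$ faces a posted price that depends only on her cell $j$. This price is $\ell_{M_i}(j)$ or $\ell_{M_i-}(j)$, according to the tie-breaking rule. It maximizes the empirical profit at cost $M_i$, and it lies in $[M_i,\bar p]$ if it is finite. Therefore
$$\mathbb E\big[\mathrm{pay}_i-M_i\mathbb 1\{i\text{ wins}\}\ \big|\ \text{others}\big]\ \ge\ \sum_ja_j\hat\Psi_j(M_i)-\zeta\ \ge\ \mathbb E\big[(Y_i-M_i)_+\ \big|\ \text{others}\big]-\zeta .$$
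Summing over bidders,
$$\mathrm{Rev}\ \ge\ \mathbb E\sum_i\big[(Y_i-M_i)_++M_i\mathbb 1\{i\text{ wins}\}\big]-n\zeta .$$

All terms of this sum are nonnegative. If bidder $i$ wins, her term equals $\max(Y_i,M_i)$. This is at least $\max_kY_k$, because $Y_k\le s_k\le M_i$ for $k\ne i$. If nobody wins, all scores vanish, and so do all the $Y_k$. Hence $\mathrm{Rev}\ge W(Y)-n\zeta$.

Finally, (6) and Lemma 2(a) give $W(Y)\ge(1-n\beta)W(X)-n(\alpha+\zeta)$. ∎

### A.3 Proof of Theorem 3

We first bound the number of cells and the profit lost by pooling. We then control the estimation error with Theorem 5, which is proved independently in Appendix A.5.

Let $C$ be a long chain, with probability $\pi_C$ and with $N_C$ points of the first sample. The *rank* of a signal in $C$ is the probability of drawing a higher signal in $C$, after tie-breaking. Ranks in $C$ are distributed according to Lebesgue measure on $(0,\pi_C)$.

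By alignment, the demand $F_r$ at rank $r$ is nonincreasing in $r$. For $r\ge\pi_C$, let $F_r$ be the demand of the value $0$. The cells of $C$ are rank intervals $(B_{j-1},B_j]$, where $B_0=0$ and the last endpoint is $\pi_C$.

Define the *floor* of such a cell as $F_j^\downarrow=F_{B_j}$. The floor of a singleton cell $\{\sigma\}$ from Step 1 is $F_\sigma$. Let $\lambda_j$ be the probability of cell $j$, and write $\Psi_j^\downarrow=\Psi_{F_j^\downarrow}$. Then
$$G_j(p)\ge\lambda_jF_j^\downarrow(p)\qquad\text{for all }p.\tag{7}$$

Let $\hat U_C(r)$ be the fraction of the first sample that lies in $C$ and has rank at most $r$. Theorem 5, applied to negated ranks, gives a variable $Z_C\ge0$ with $\mathbb EZ_C\le62/(\theta m)$ and
$$|\hat U_C(r)-r|\le\theta r+Z_C\qquad\text{for all }r\in[0,\pi_C].$$

**Lemma 3.** *The chain $C$ has at most $1+(2/\theta)\log(1+\theta N_C/\rho)$ cells. With $w_C=3(Z_C+\rho/m)$, for every $c\ge0$,*
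$$\sum_{j\text{ in }C}\lambda_j\Psi_j^\downarrow(c)\ \ge\ (1-4\theta)\int_{w_C}^\infty\Psi_{F_r}(c)\,dr .$$

*Proof.* By induction, $k_j\ge\rho((1+\theta)^j-1)/\theta$. A cut requires $k_j\le N_C$, and $\log(1+\theta)\ge\theta/2$. This gives the number of cells.

For every cell, including the last, $\hat U_C(B_{j-1})=k_{j-1}/m$ and $\hat U_C(B_j)\le k_j/m$. Since $k_j\le(1+\theta)k_{j-1}+2\rho$,
$$(1-\theta)B_j-Z_C\ \le\ (1+\theta)\big((1+\theta)B_{j-1}+Z_C\big)+2\rho/m .$$
For $\theta\le1/10$, this implies $B_j\le(1+4\theta)B_{j-1}+w_C$.

The function $f(r)=\Psi_{F_r}(c)$ is nonincreasing and vanishes for $r\ge\pi_C$. Hence
$$\sum_j\lambda_jf(B_j)\ \ge\ \int_0^{\pi_C}f\big((1+4\theta)r+w_C\big)\,dr\ =\ \frac1{1+4\theta}\int_{w_C}^\infty f(r)\,dr .\qquad∎$$

We can now prove Theorem 3. Let $L$ be the number of long chains, and choose
$$\theta=\frac\varepsilon{10},\qquad g=0,\qquad m=\Big\lceil\frac{4100\,nHd_K}{\theta^2}\Big\rceil,\qquad\rho=\frac{\theta m}{nHL}.$$
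Then $\rho\ge1$, because $L\le d_K$. If $L=0$, the parameter $\rho$ is not used.

**Number of cells.** By Lemma 3, Jensen's inequality and $\sum_CN_C\le m$, the long chains contain at most
$$L+(2L/\theta)\log(1+nH)\ \le\ 21LK$$
cells. By (1), there are at most $21d_K$ cells in total.

**Pooling.** Every profit is at most $H$. Summing Lemma 3 over long chains and adding the singleton cells gives
$$\sum_j\lambda_j\Psi_j^\downarrow(c)\ \ge\ (1-4\theta)\,\mathbb E(\varphi-c)_+-H\sum_Cw_C .$$

**Estimation.** Condition on the first sample, and apply Theorem 5 to the second. It gives variables $Z_j$ with $\mathbb EZ_j\le62/(\theta m)$ and $|\hat G_j-G_j|\le\theta G_j+Z_j$. In Theorem 2 we may thus take $a_j=1/(1+\theta)$, $z_j=Z_j$ and $\bar p=H$.

Raising a price to the next sampled value does not change its empirical demand. So $\hat\Psi_j(c)\ge(p-c)\hat G_j(p)$ for every $p\ge c$. By (7),
$$\hat\Psi_j(c)\ \ge\ (1-\theta)\lambda_j\Psi_j^\downarrow(c)-HZ_j .$$
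Combining this with the pooling bound,
$$\sum_ja_j\hat\Psi_j(c)\ \ge\ (1-6\theta)\,\mathbb E(\varphi-c)_+-H\sum_Cw_C-H\sum_jZ_j .$$

**Revenue.** Apply Theorem 2 with $\beta=0$ and with $X$ obtained by keeping $\varphi_+$ with probability $1-6\theta$. By Lemma 2(b),
$$\mathrm{Rev}\ \ge\ (1-6\theta)\mathrm{OPT}-3nH\Big(\sum_jZ_j+\sum_C\big(Z_C+\rho/m\big)\Big).$$
The subtracted term has expectation at most
$$3nH\cdot22d_K\cdot\frac{62}{\theta m}+3\theta\ \le\ 4\theta .$$
Thus $\mathbb E[\mathrm{Rev}]\ge(1-6\theta)\mathrm{OPT}-4\theta$. Since $\mathrm{OPT}\le1$ in Task 1 and $\mathrm{OPT}\ge1$ in Task 2, both goals are met. ∎

### A.4 Proof of Theorem 4

We keep the notation of Appendix A.3. There is now a single chain $C$. Choose
$$\theta=\frac\varepsilon{11},\qquad J=1+\frac2\theta\log\Big(1+\frac{6\theta n}q\Big),\qquad g=\min\Big\{\frac{\theta q}{36n},\ \frac\theta{3nJ}\Big\},$$
$$m=\Big\lceil\frac{62}{\theta^2g}\Big\rceil,\qquad\rho=\frac{qm}{6n}.$$
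Since $J\le1+(2/\theta)\log n+12/q$, the sample size has the claimed order. Moreover, $\rho\ge372/\theta^3$, and there are at most $J$ cells by Lemma 3.

**The first sample.** Call the first sample *good* if $Z_C\le\rho/m$ and every cell except the last has probability at least $\rho/(2m)=q/(12n)$.

By Markov's inequality, the first requirement fails with probability at most $62/(\theta\rho)$.

For the second, let $\Delta_j=k_j-k_{j-1}\ge\rho(1+\theta)^{j-1}$. Except for the last cell, $\lambda_j$ is distributed as the $\Delta_j$-th smallest of $m$ independent uniform variables. Chebyshev's inequality gives
$$P\Big(\lambda_j<\frac{\Delta_j}{2m}\Big)\ \le\ P\Big(\mathrm{Bin}\big(m,\tfrac{\Delta_j}{2m}\big)\ge\Delta_j\Big)\ \le\ \frac2{\Delta_j}.$$
These bounds sum to at most $4/(\theta\rho)$. So the first sample is good with probability at least $1-66/(\theta\rho)\ge1-\theta$. Fix a good first sample.

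**Pooling.** Let $X^\downarrow$ be the positive part of a virtual value drawn from $F_j^\downarrow$, where cell $j$ is chosen with probability $\lambda_j$. Let $X^q=\varphi_+\mathbb 1\{\text{rank}>q/n\}$.

Since $w_C\le q/n$, Lemma 3 gives $\mathbb E(X^\downarrow-c)_+\ge(1-4\theta)\,\mathbb E(X^q-c)_+$ for all $c\ge0$. By both parts of Lemma 2 and the tail condition,
$$W(X^\downarrow)\ \ge\ (1-4\theta)W(X^q)\ \ge\ (1-4\theta)(1-\varepsilon)\mathrm{OPT}.\tag{8}$$

**Estimation.** Apply Theorem 5 to the second sample. The resulting variables satisfy $\mathbb E[Z_j/g]\le\theta$. Set
$$a_j=\frac{(1-Z_j/g)_+}{1+\theta},\qquad b_j=\big(1-2\theta-2Z_j/g\big)_+ .$$
Then $\mathbb Eb_j\ge1-4\theta$. Every finite menu price has $\hat G_j(p)\ge g$, and so
$$(1-Z_j/g)\,\hat G_j(p)\ \le\ \hat G_j(p)-Z_j\ \le\ (1+\theta)G_j(p).$$
We may therefore take $z_j=0$ in Theorem 2.

**The cost of the guard.** We claim that, for every cell and every $c\ge0$,
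$$a_j\hat\Psi_j(c)\ \ge\ (1-\theta)\,b_j\lambda_j\Psi_j^\downarrow(c)-3gc.\tag{9}$$
This is trivial if $b_j=0$. It is also trivial for the last cell, whose floor has zero profit.

In the remaining case, let $u_0=3g/\lambda_j\le\theta$, and let $R$ be the revenue curve of $F_j^\downarrow$. Let $u^*$ maximize $R(u)-cu$, and put $u=\max(u^*,u_0)$. If $u^*<u_0$, concavity and $R(1)\ge0$ give $R(u_0)\ge(1-\theta)R(u^*)$. So, whichever of $u^*$ and $u_0$ is larger,
$$R(u)-cu\ \ge\ (1-\theta)\Psi_j^\downarrow(c)-cu_0 .$$
To prove (9), it now suffices to show that
$$a_j\hat\Psi_j(c)\ \ge\ b_j\lambda_j\big(R(u)-cu\big).\tag{10}$$

Let $p=R(u)/u$. If $p\le c$, the right side of (10) is nonpositive. Otherwise, $F_j^\downarrow(p)\ge u$ and (7) give $G_j(p)\ge\lambda_ju\ge3g$. Since $b_j>0$, we have $Z_j<g/2$, and so
$$\hat G_j(p)\ \ge\ (1-\theta-Z_j/g)\,G_j(p)\ \ge\ g .$$
The smallest sampled value in cell $j$ that is at least $p$ therefore belongs to the menu. It follows that
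$$a_j\hat\Psi_j(c)\ \ge\ a_j(1-\theta-Z_j/g)(p-c)\lambda_ju\ \ge\ b_j\lambda_j\big(R(u)-cu\big).$$
This proves (10), and hence (9).

**Revenue.** Let $X$ be obtained by thinning $X^\downarrow$, keeping a draw from cell $j$ with probability $(1-\theta)b_j$. Summing (9) over cells verifies the hypothesis of Theorem 2 with $\alpha=0$ and $\beta=3gJ\le\theta/n$. By Lemma 2(b),
$$\mathrm{Rev}\ \ge\ (1-\theta)^2\sum_jb_jW_j,$$
where the $W_j$ sum to $W(X^\downarrow)$ and do not depend on the second sample. Averaging over that sample gives revenue at least $(1-6\theta)W(X^\downarrow)$.

Revenue is nonnegative when the first sample is not good. By (8),
$$\mathbb E[\mathrm{Rev}]\ \ge\ (1-\theta)(1-6\theta)(1-4\theta)(1-\varepsilon)\mathrm{OPT}\ \ge\ (1-2\varepsilon)\mathrm{OPT}.\qquad∎$$

### A.5 Proof of a Relative DKW Inequality for Threshold Policies

The following inequality takes the place of the absolute-error inequality of Corvelo Benz et al. (2026). Its proof uses a classical reverse martingale for the uniform empirical distribution function (Shorack and Wellner, 1986).

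**Theorem 5.** *Draw $m$ independent copies of a pair consisting of a label from a finite set and a real number $v$. Let $G_j(p)=P(\text{label}=j,\ v\ge p)$, and let $\hat G_j$ be its empirical version. For $\theta\in(0,1]$, the nonnegative variables*
$$Z_j=\sup_p\big(|\hat G_j(p)-G_j(p)|-\theta G_j(p)\big)$$
*satisfy $\mathbb EZ_j\le62/(\theta m)$. Moreover, simultaneously for all threshold policies $\ell$,*
$$\Big|\sum_j\hat G_j(\ell(j))-\sum_jG_j(\ell(j))\Big|\ \le\ \theta\sum_jG_j(\ell(j))+\sum_jZ_j .$$

*Proof.* The last statement follows from the definition of the $Z_j$, and letting $p\to\infty$ shows that $Z_j\ge0$.

Fix $j$. By the quantile transform, we may write $\hat G_j(p)=U(G_j(p))$, where $U$ is the empirical distribution function of $m$ independent uniform variables. For $y\in(0,1]$, let
$$\xi(y)=\sup_{y\le x\le1}|U(x)/x-1|,$$
and let $\xi(y)=0$ for $y>1$.

The process $U(x)/x$ is a martingale as $x$ decreases. The binomial variable $mU(y)$ has variance at most $my$ and fourth central moment at most $3(my)^2+my$. Doob's $L^2$ and $L^4$ inequalities give
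$$\mathbb E\,\xi(y)\le\frac2{\sqrt{my}}\quad\text{for all }y>0,\qquad\mathbb E\,\xi(y)^4\le\frac{13}{(my)^2}\quad\text{if }my\ge1 .$$

Put $y_k=2^k/(\theta^2m)$ for $k\in\mathbb Z$. For $x\in[y_k,2y_k]\cap(0,1]$,
$$|U(x)-x|-\theta x\ \le\ 2y_k\big(\xi(y_k)-\theta\big)_+ .$$
Bound $(\xi-\theta)_+$ by $\xi$ when $k<0$, and by $\xi^4/\theta^3$ when $k\ge0$. Summing over $k$,
$$\mathbb EZ_j\ \le\ \frac1{\theta m}\Big(4\sum_{k<0}2^{k/2}+26\sum_{k\ge0}2^{-k}\Big)\ \le\ \frac{62}{\theta m}.\qquad∎$$
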